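# Covered Clause Elimination via Stable Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the results of Heule, Järvisalo, and Biere [1] on explicit (CCE), hidden (HCCE), and asymmetric (ACCE) covered clause elimination. All three procedures preserve satisfiability, CCE is confluent, and each is more effective than the corresponding variant of blocked clause elimination. For HCCE and ACCE the last claim holds up to the order of removals, and we show that it is false without this qualification. The proof rests on one lemma: clause extension cannot leave a non-blocked clause that is closed under extension.

## 1 Introduction

Clause elimination simplifies a CNF formula by deleting clauses that do not affect its satisfiability. The procedures of [1] test a clause by adding literals to it and checking whether the result is blocked. The main result of [1] places CCE, HCCE, and ACCE strictly above the blocked clause procedures BCE, HBCE, and ABCE of [2, 3] (see Fig. 1). Later work treats clause elimination for quantified formulas [5] and first-order logic [6], and proves an explicit algorithm for covered clauses correct [7].

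This paper reproves the result by studying the clauses that *cannot* be removed. Each of them lies inside what we call a *stable* clause. Order independence, soundness, confluence, and the two harder separations each follow by naming a suitable stable clause. No earlier result is assumed.

**Definition 1.** *Let $P$ and $Q$ be clause elimination procedures such that, on some formula, an output of $P$ is a proper subset of an output of $Q$. Then $P$ is* more effective *than $Q$ if, on every formula, each output of $Q$ contains **every** output of $P$. It is* more effective up to removal order *if, on every formula, each output of $Q$ contains **some** output of $P$.*

**Main Theorem.** *The six procedures preserve satisfiability, and* CCE *is confluent. Moreover:*

1. CCE *is more effective than* BCE, *and* HCCE *is more effective than* CCE.
2. *Up to removal order,* HCCE *is more effective than* HBCE, *and* ACCE *is more effective than both* ABCE *and* HCCE.
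3. *Each comparison in part 2 is false without the words "up to removal order".*

The first notion in Definition 1 is the one printed in [1]. Part 3 therefore shows that Theorems 5 and 6 of [1] cannot be proved as literally stated. The arguments given for them compare the procedures clause by clause. We prove that comparison too (Lemma 2), and part 2 is its consequence for outputs. Theorems 1–4 of [1] are obtained as stated.

$$
\begin{array}{l|ccccc}
 & A=\emptyset & & A=F_2\setminus\{C\} & & A=F\setminus\{C\}\\ \hline
\text{steps (A) and (C)} & \text{CCE} & \leftarrow & \text{HCCE} & \leftarrow & \text{ACCE}\\
 & \downarrow & & \downarrow & & \downarrow\\
\text{step (A) only} & \text{BCE} & \leftarrow & \text{HBCE} & \leftarrow & \text{ABCE}
\end{array}
$$

Figure 1: The steps (Sect. 1.1) that each procedure may use on a clause $C\in F$. Here $F_2$ is the set of binary clauses of $F$. An arrow from $P$ to $Q$ indicates that $P$ permits every step of $Q$.

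### 1.1 Variants of Blocked and Covered Clause Elimination

Clauses are finite sets of literals, and formulas are finite sets of clauses. For $l\in D$ and $\bar l\in E$, the resolvent is $D\otimes_l E=(D\setminus\{l\})\cup(E\setminus\{\bar l\})$. Following [1], put

$$\mathrm{RC}(F,D,l)=\{E\in F \mid \bar l\in E \text{ and } D\otimes_l E \text{ is not a tautology}\},$$

and, when this set is non-empty,

$$\mathrm{RI}(F,D,l)=\Big(\bigcap \mathrm{RC}(F,D,l)\Big)\setminus\{\bar l\}.$$

A clause $D$ is *blocked* w.r.t. $F$ if it is a tautology or $\mathrm{RC}(F,D,l)=\emptyset$ for some $l\in D$. A subset of a non-tautology is a non-tautology, so

$$l\in D\subseteq S \ \text{ and }\ G\subseteq F \quad\Longrightarrow\quad \mathrm{RC}(G,S,l)\subseteq \mathrm{RC}(F,D,l). \tag{1}$$

Given formulas $F$ and $A$, a non-blocked clause $D$ can be extended by two kinds of *steps w.r.t. $(F,A)$*.

**(A)** If $x\in E\in A$ and $E\setminus\{x\}\subseteq D$, add $\bar x$ to $D$.

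**(C)** If $l\in D$, add the literals of $\mathrm{RI}(F,D,l)$ to $D$.

To test a clause $C\in F$, a procedure takes $A$ and the permitted steps from Fig. 1. The set $A$ stays fixed during the test, so it always excludes the original clause $C$. A *run* on $C$ starts with $D=C$ and enlarges $D$ by permitted steps, in any order, until $D$ is blocked w.r.t. $F$ or cannot be enlarged. The procedure *can remove* $C$ if some run ends in a blocked clause. Its *outputs* are obtained by removing such clauses one at a time, each tested in the current formula, for as long as possible. A clause that CCE can remove is *covered*.

These are the procedures of [1]. That paper schedules the steps in a particular way, which makes no difference by Theorem 1 below. It also goes on extending a clause that is already blocked, which makes no difference because supersets of blocked clauses are blocked, by (1).

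## 2 Stable Clauses and the Elimination Procedures

Fix a row of Fig. 1. Only the upper row is needed when stable clauses are used in Sects. 2.1–2.3.

**Definition 2.** *A clause is* stable *w.r.t. $(F,A)$ if it is not blocked w.r.t. $F$ and no permitted step w.r.t. $(F,A)$ enlarges it.*

Thus every run ends in a blocked clause or a stable one.

**Lemma 1.** *Let $S$ be stable w.r.t. $(G,A)$, let $G\subseteq F$, and let $C\subseteq S$. Then every run on $C$ w.r.t. $(F,A)$ stays inside $S$ and ends in a non-blocked clause.*

*Proof.* Let $D\subseteq S$. Then $D$ is not a tautology, and $\mathrm{RC}(F,D,l)\supseteq\mathrm{RC}(G,S,l)\neq\emptyset$ for all $l\in D$ by (1). So $D$ is not blocked, and a (C)-step, if permitted, adds only $\mathrm{RI}(F,D,l)\subseteq\mathrm{RI}(G,S,l)\subseteq S$. An (A)-step that applies to $D$ also applies to $S$, so it adds a literal of $S$. □

**Theorem 1.** *For each procedure, either all runs on $C\in F$ end in blocked clauses, or all end in the same stable clause.*

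*Proof.* If one run ends in a stable clause $S$, then by Lemma 1 any other ends in a stable clause $S'\subseteq S$. By symmetry, $S'=S$. □

For soundness, the stable clause is the negated *backbone* of the remaining formula.

**Theorem 2.** *All six procedures preserve satisfiability.*

*Proof.* Suppose that $F$ is unsatisfiable and $G=F\setminus\{C\}$ is satisfiable. We must show that $C$ cannot be removed. Working over the variables of $F$, let

$$S=\{\,l \mid l \text{ is false in every model of } G\,\}.$$

Then $C\subseteq S$, and $S$ is not a tautology. By Lemma 1 it suffices to show that $S$ is stable w.r.t. $(G,A)$ for every $A\subseteq G$.

Let $l\in S$, and let $\tau$ be any model of $G$. Flipping $l$ to true in $\tau$ must falsify some $E\in G$, so $\bar l$ is the only literal of $E$ that is true under $\tau$. Thus $\tau$ falsifies $S\otimes_l E$, which gives $E\in\mathrm{RC}(G,S,l)$. Hence $S$ is not blocked. Also, $\tau$ falsifies $\mathrm{RI}(G,S,l)\subseteq E\setminus\{\bar l\}$. Since $\tau$ was arbitrary, $\mathrm{RI}(G,S,l)\subseteq S$.

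Finally, if $x\in E\in A$ and $E\setminus\{x\}\subseteq S$, then $x$ is true in every model of $G$, so $\bar x\in S$. □

**Lemma 2.** *Suppose that $P$ permits every step of $Q$. Then, in any formula, $P$ can remove every clause that $Q$ can remove. If also some formula is reduced by $P$ but left unchanged by $Q$, then $P$ is more effective than $Q$ up to removal order.*

*Proof.* A run of $Q$ that ends in a blocked clause is also a run of $P$. Hence $P$ can copy any sequence of removals made by $Q$ and then continue to an output. The given formula supplies the proper inclusion. □

### 2.1 Covered Clause Elimination

**Theorem 3.** *Every output of* CCE *on $F$ contains every $G\subseteq F$ that has no covered clause w.r.t. $G$. In particular,* CCE *is confluent, i.e., it has a unique output $\mathrm{CCE}(F)$.*

*Proof.* Each $C\in G$ lies inside a clause that is stable w.r.t. $(G,\emptyset)$. By Lemma 1, $C$ is not covered in any formula containing $G$. So no clause of $G$ can be the first clause of $G$ to be removed. Taking $G$ to be an output shows that any two outputs contain each other. □

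**Theorem 4.** CCE *is more effective than* BCE. *Up to removal order,* HCCE *is more effective than* HBCE, *and* ACCE *is more effective than* ABCE.

*Proof.* Take the implication cycle

$$T=(\bar a\vee b)\wedge(\bar b\vee c)\wedge(\bar c\vee a).$$

Each of the six literals occurs exactly once, so no (A)-step applies to a clause of $T$. No resolvent is a tautology, so no clause is blocked. Hence BCE, HBCE, and ABCE leave $T$ unchanged.

A (C)-step on $b$ extends $(\bar a\vee b)$ to $(\bar a\vee b\vee c)$. This clause is blocked, because its only resolvent on $c$ contains $a$ and $\bar a$. Hence CCE, HCCE, and ACCE all reduce $T$, and Lemma 2 applies. For CCE the two notions of Definition 1 coincide, since its output is unique. □

### 2.2 Hidden Covered Clause Elimination

Let $K$ consist of all sign variants of $(a\vee b\vee c\vee d)$. For $l\in S\in K$, negating $l$ in $S$ gives a member of $\mathrm{RC}(K,S,l)$. So this set is non-empty and $\mathrm{RI}(K,S,l)\subseteq S$. Every $S\in K$ is therefore stable w.r.t. $(K,\emptyset)$, and by Lemma 1,

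$$\text{no subclause of a member of } K \text{ is covered in a formula containing } K. \tag{2}$$

**Theorem 5.** HCCE *is more effective than* CCE.

*Proof.* An output of HCCE on $F$ has no covered clause (Lemma 2), so it is contained in $\mathrm{CCE}(F)$ (Theorem 3). By (2), CCE leaves $K\wedge(a\vee b)$ unchanged. HCCE reduces this formula, since an (A)-step with $(a\vee b)$ adds $\bar a$ to $(a\vee b\vee c\vee d)$ and produces a tautology. □

### 2.3 Asymmetric Covered Clause Elimination

**Theorem 6.** *Up to removal order,* ACCE *is more effective than* HCCE.

*Proof.* The formula $K\wedge(a\vee b\vee c)$ has no binary clause, so HCCE acts on it as CCE does and, by (2), leaves it unchanged. ACCE reduces it, since an (A)-step with $(a\vee b\vee c)$ adds $\bar a$ to $(a\vee b\vee c\vee d)$. Now apply Lemma 2. □

This proves all the positive claims of the Main Theorem. Part 3 follows from one example.

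**Theorem 7.** *There is a formula on which* HBCE, ABCE, HCCE, *and* ACCE *have two outputs in common, neither of which contains the other.*

*Proof.* Let $F=M_1\cup M_2$, where

$$M_1=(a)\wedge(\bar a\vee c)\wedge(\bar c),\qquad M_2=(a)\wedge(\bar a\vee b)\wedge(\bar b\vee c)\wedge(\bar c).$$

Both $M_1$ and $M_2$ are minimally unsatisfiable, so by Theorem 2 no procedure reduces them. By Lemma 2 it remains to show that HBCE can reach both from $F$.

The (A)-steps with $(\bar a\vee b)$ and $(\bar b\vee c)$ add $\bar b$ and $b$ to $(\bar a\vee c)$. Removing this clause leaves $M_2$.

Alternatively, the (A)-step with $(\bar a\vee c)$ extends $(\bar a\vee b)$ to $(\bar a\vee b\vee\bar c)$, whose only resolvent on $b$ is a tautology. Once $(\bar a\vee b)$ is removed, the literal $b$ no longer occurs, so $(\bar b\vee c)$ is blocked. Removing it leaves $M_1$. □

## 3 Discussion and Conclusions

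The proof in [1] has separate arguments for three tasks. Soundness goes through variable elimination, an induction over extension steps, and the redundancy of blocked clauses [4]. Order independence is a case analysis on pairs of covering literals, given for the explicit variant only. Confluence uses an inductive simulation of one extension sequence by another.

Here all three follow from Lemma 1, and the first two are obtained for all six procedures at once. The separations in [1] rest on formulas with 6, 10, and 12 clauses, largely left to the reader to check. They are replaced by a three-clause cycle and by $K$, which is larger but is handled by the single observation (2).

Several ingredients are not new. Inclusion (1) and its consequence for RI are the monotonicity observation of [1, Lemma 3], reproved above. Their use in Lemma 1 is the standard least-fixpoint argument of Knaster and Tarski. Deriving confluence from persistence under clause deletion follows [1, 3], and non-confluence of HBCE and ABCE was shown in [2]. Backbones are a standard notion, and flipping one literal is the usual argument for blocked clauses (see [8, Sect. 2]).

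Our contribution is to organize the proof around stable supersets, to observe that the negated backbone is one, and to supply the examples. We know of no earlier proof along these lines. The backbone argument does not itself provide an algorithm for reconstructing solutions, a question left open in [1]; for that, see [5, 7].
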